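# Finite-State XML Validators Are Not Properly Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A validator is a finite automaton that has to classify only well-formed documents. Equivalently, it is a visibly pushdown automaton that uses its stack solely to match tags. Neider and Löding left open the problem of learning such automata. We prove, without complexity assumptions, that already for two tags no polynomial learner with membership and equivalence queries exists, even if conjectures may be arbitrary deterministic visibly pushdown automata and counter-examples are shortest. For targets with $n$ states, a learner needs $2^{\Omega(n^{1/4})}$ queries or a conjecture with that many states. We also consider targets given explicitly by a DTD with deterministic automata as content models. If such a DTD has a validator, one can be computed in time polynomial in the sizes of the DTD and its smallest validator if and only if P = NP.

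## 1 Introduction

This paper asks whether finite automata that validate streamed documents can be learned efficiently. Such an automaton, which we call a *validator*, reads a sequence of opening and closing tags and may rely on the tags being properly nested. Its behavior on other inputs is irrelevant. Validators are thus the visibly pushdown automata [2] that push nothing but the opening tag and use it only to check the closing tag.

Segoufin and Vianu [19] asked which DTDs have a validator, and Segoufin and Sirangelo [18] connected this question to finite groups. If closing tags carry no label, the stack becomes a counter and the question is decidable [5]. For labeled closing tags, Bednarczyk [7] recently proved it undecidable. In particular, no computable function of a DTD bounds the size of its smallest validator. One can still hope to find a validator quickly whenever a small one exists.

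Neider and Löding [17] proposed active learning in the sense of Angluin [3] for this purpose. They gave an algorithm for visibly one-counter automata that is polynomial in certain parameters of the behavior graph. They named the automata that store the opening tags as their original motivation and their next goal. The one-counter case has since been improved: Mathew, Penelle and Sreejith [15] learn deterministic one-counter automata in time polynomial in the size of the smallest automaton, provided that counter-examples are shortest. This covers validators with a single tag.

Known results on general visibly pushdown automata do not settle the case of several tags. The algorithms for tree automata and single-entry automata [8, 12] are polynomial in the size of a canonical automaton. That automaton can be exponentially larger than the smallest one [1], and it need not be a validator. Minimization is NP-complete [9], which makes learning *minimal* automata hard [16]. But the same obstacle is present for one counter, where [15] avoids it by returning a polynomially larger automaton. Michaliszyn and Otop [16] obtain an efficient learner by letting it read and write the stack of the target.

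We show that the extension sought in [17] cannot be polynomial. Over two tags, a learner for $n$-state validators must ask $2^{\Omega(n^{1/4})}$ queries or produce an automaton with $2^{\Omega(n^{1/4})}$ states (Theorem 1). The learner may be randomized and computationally unbounded, and it may use any deterministic visibly pushdown automaton as a conjecture. The counter-examples to its equivalence queries are shortest, and their lengths give it no way around the bound (Corollary 1). The bound on queries and states also holds with the partial equivalence queries of [17].

We then remove the teacher and hand the DTD itself to the algorithm. It is NP-hard to distinguish DTDs that have a validator with linearly many states from DTDs that have no validator at all (Theorem 2). So unless P = NP, no method finds small validators quickly whenever they exist.

The first proof follows the certificate method of Hegedűs [10] and Hellerstein et al. [11]. We construct a language that has no small deterministic automaton, although a random small validator agrees with it on any given word with overwhelming probability. Its building block is the index problem, a standard source of streaming lower bounds (see [13] for XML). The second proof combines Bednarczyk's DTDs with a reduction from graph coloring to equations over finite groups. There, commutators play the role of conjunctions, as in Barrington's theorem [6]. Finding nontrivial homomorphisms to a fixed nonabelian finite simple group is known to be hard [14], but we need negative instances that exclude all finite groups at once.

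Section 2 fixes the notation and recalls the connection between validators and groups. Section 3 contains the two lower bounds, and Section 4 discusses what remains open.

## 2 Definitions and Notation

Let $\Lambda$ be a finite set of *tags*. We consider words over $\Lambda\cup\bar\Lambda$, where $a\in\Lambda$ is an opening tag and $\bar a$ is its closing tag. A *document* is a word $a\,w_1\cdots w_j\,\bar a$, where $j\ge0$ and $w_1,\dots,w_j$ are documents. We identify documents with labeled ordered trees. A word is *well-formed* if it is a concatenation of documents.

The *height* of a word is the largest excess of opening over closing tags in one of its prefixes. For $w=a_1\cdots a_j\in\Lambda^*$ we write $\overleftarrow{w}=\bar a_j\cdots\bar a_1$. Finally, $[m]=\{0,\dots,m-1\}$.

**Validators and Visibly Pushdown Automata.** Our targets are given by the following model.

**Definition 1.** *A* validator *is a complete deterministic finite automaton $\mathcal A$ over $\Lambda\cup\bar\Lambda$. Its language $L(\mathcal A)$ is the set of well-formed words that lead from the initial state to a final state.*

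In [7, 19] the input is promised to be a single document. The difference does not matter here: our validators are correct on all well-formed words, and our arguments against validators use only single documents.

A *deterministic visibly pushdown automaton* (VPA) $\mathcal B$ has a finite state set $Q$, an initial state, a set of final states, a finite stack alphabet $\Gamma$, and transition functions
$$\delta_c\colon Q\times\Lambda\to Q\times\Gamma,\qquad \delta_r\colon Q\times\Gamma\times\bar\Lambda\to Q .$$
It pushes one symbol on an opening tag and pops one symbol on a closing tag. Its language $L(\mathcal B)$ consists of the words that lead from the initial state with empty stack to a final state with empty stack. We count only the states of a VPA and put no bound on $\Gamma$.

A validator with $n$ states yields an equivalent VPA with $n+1$ states. This VPA pushes each opening tag and enters a sink when a closing tag does not match.

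**DTDs.** A *DTD* $D$ consists of a tag set $\Lambda$, a root tag, and a *content model* $D(a)\subseteq\Lambda^*$ for each $a\in\Lambda$. Content models are given by deterministic finite automata, and $|D|$ is their total size. A document *obeys* $D$ if, for every node, the list of tags of its children belongs to the content model of its tag. It is *valid* if in addition its root carries the root tag. A *validator for $D$* is one whose language is the set of valid documents.

One can check in polynomial time whether a given automaton is a validator for $D$. Indeed, $D$ translates into a VPA of polynomial size, and equivalence of deterministic VPAs reduces to emptiness of a product automaton [2].

**Validators and Finite Groups.** The rest of this section is needed only in Section 3.4.

**Definition 2.** *A* system *consists of a finite set $Y$ of variables, two distinguished variables $e,f\in Y$, and a set of equations $ab=c$ with $a,b,c\in Y$. A* solution *in a group $G$ is a family $(g_y)_{y\in Y}$ in $G$ such that $g_e=1$, $g_f\ne1$, and $g_ag_b=g_c$ for every equation $ab=c$.*

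**Lemma 1 ([7]).** *From a system one can compute in polynomial time a DTD $D$, over a tag set $\Lambda$, with the following properties.*

1. *If the system has a solution in a finite group $G$, then $D$ has a validator with at most $2|\Lambda||G|+2$ states.*
2. *If $D$ has a validator, then the system has a solution in some finite group.*

The construction and the argument are Bednarczyk's [7, Theorem 3.1]. We repeat them because we need the size bounds, which are not part of his statement.

*Proof (of Lemma 1).* Add the equations $ye=y$ and $ey=y$ for all $y\in Y$. This does not change the solutions.

The tags are a root tag $r$, *slots* and *gadgets*. The slots are $s,p_1,p_2,p_3$ and three copies $y^1,y^2,y^3$ of every variable $y$. They form a directed graph with the edges
$$s\to p_1,p_2,p_3,\qquad p_1,p_2\to y^1,\qquad p_2,p_3\to y^2,\qquad p_1,p_3\to y^3 .$$
There is one gadget for each equation, and one further gadget $d_0$. Reading a path as its list of vertices, we define the content models as follows.

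- A slot permits every sequence of gadgets.
- The gadget of $ab=c$ permits the six paths from $\{p_1,p_2,p_3\}$ to $\{a^1,b^2,c^3\}$.
- The gadget $d_0$ permits the six paths from $s$ to $\{e^1,e^2,e^3\}$.
- The root permits only $s\,p_1f^1$.

*Part 1.* Let $D^+$ be obtained from $D$ by also permitting $s\,p_2f^1$ at the root. This is the only other path from $s$ to $f^1$. Call a word of length two *admissible* if it is a factor of a document valid for $D^+$.

In $D^+$, the content model of a gadget or of the root consists of all paths with prescribed first and last vertices. Adjacent symbols of a document show which nodes are leaves, first children, last children and consecutive siblings. Moreover, no admissible pair begins with $\bar r$. Hence a well-formed word is valid for $D^+$ exactly if it begins with $r$ and all its pairs of adjacent symbols are admissible.

It remains to tell the two root lists apart. Assign weights in $G$ to pairs of symbols:

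- The pairs $\bar p_1y^1$, $\bar p_2y^2$ and $\bar p_1y^3$ have weight $g_y$.
- If $d$ is the gadget of $ab=c$, then $dp_2$ has weight $g_a$, the pair $dp_3$ has weight $g_c$, the pair $\overline{a^1}\,\bar d$ has weight $g_a^{-1}$, and both $\overline{b^2}\,\bar d$ and $\overline{c^3}\,\bar d$ have weight $g_c^{-1}$.
- All other pairs have weight $1$.

For every gadget $d$ and every list $v_1\cdots v_j\in D(d)$, the weights of $dv_1,\ \bar v_1v_2,\ \dots,\ \bar v_j\bar d$ multiply to $1$. This uses $g_ag_b=g_c$ for the list $p_2b^2$ and $g_e=1$ for $d_0$, and it is immediate in the other cases.

Define the weight of a word as the product of the weights of its adjacent pairs, from left to right. By induction, every document that obeys $D$ and has a gadget or slot at its root has weight $1$. A document valid for $D^+$ therefore has weight $g_f\neq1$ if its root list is $s\,p_1f^1$, and weight $1$ otherwise. The validator stores the previous symbol and the weight so far. It needs an initial state and a sink in addition.

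*Part 2.* Consider a validator for $D$, and write $q\cdot w$ for the state reached from $q$ on $w$. Let $Z$ be the set of concatenations, including the empty one, of documents that obey $D$ and have a gadget at the root.

Choose a smallest set $Q_0$ of states such that for every state $q$ there is a word $z_q\in Z$ with $q\cdot z_q\in Q_0$. If $q\in Q_0$, $z\in Z$ and $q\cdot z\in Q_0$, then $q\cdot z=q$, since otherwise $q$ could be dropped from $Q_0$.

For a pair $x$ of symbols, let $\pi(x)$ map $q\in Q_0$ to $q\cdot x\,z_{q\cdot x}\in Q_0$. We compose maps from left to right. Let $d$ be a gadget and $v_1\cdots v_j\in D(d)$. Inserting words of $Z$ after each of the pairs $dv_1,\bar v_1v_2,\dots,\bar v_j\bar d$ produces a word of $Z$. Hence
$$\pi(dv_1)\,\pi(\bar v_1v_2)\cdots\pi(\bar v_j\bar d)=\mathrm{id}.\tag{1}$$
As $Q_0$ is finite, all factors in (1) are permutations. Every edge of the graph occurs in a list of some gadget. For an edge $p_i\to v$ we can thus define the permutation $\langle i,v\rangle=\pi(\bar sp_i)\pi(\bar p_iv)$. Put
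$$\alpha_y=\langle1,y^1\rangle\langle2,y^1\rangle^{-1},\quad
\beta_y=\langle2,y^2\rangle\langle3,y^2\rangle^{-1},\quad
\gamma_y=\langle1,y^3\rangle\langle3,y^3\rangle^{-1}.$$

Let $d$ be the gadget of $ab=c$ and $\kappa_i=\pi(\bar sp_i)\pi(dp_i)^{-1}$. By (1), we have $\langle i,v\rangle=\kappa_i\,\pi(\bar v\bar d)^{-1}$ for every list $p_iv\in D(d)$. Therefore
$$\alpha_a\beta_b=\kappa_1\kappa_2^{-1}\kappa_2\kappa_3^{-1}=\gamma_c .$$
For $d_0$, equation (1) shows that $\langle i,v\rangle$ does not depend on $i$ when $v$ is a copy of $e$. So $\alpha_e=\beta_e=\gamma_e=\mathrm{id}$. The added equations now give $\alpha_y=\gamma_y=\beta_y$ for all $y$, and $(\alpha_y)$ satisfies every equation.

Finally, consider for $i=1,2$ the document
$$r\,s\;z\;\bar s\,p_i\;z'\;\bar p_i\,f^1\;z''\;\overline{f^1}\,\bar r,$$
where each of $z,z',z''$ is the word $z_q$ for the state $q$ reached just before it. If $\alpha_f=\mathrm{id}$, both documents lead to the same state, although only the first is valid. So $\alpha_f\ne\mathrm{id}$, and $(\alpha_y)$ is a solution in the symmetric group on $Q_0$. □

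## 3 Lower Bounds for Learning Validators

Our plan is to let the teacher answer according to a language $H$ that has no small VPA, so that every small conjecture is refuted. The actual target is a subset $L_K\subseteq H$ with a small validator, selected by a secret key $K$. Each answer is truthful for all but an exponentially small fraction of the keys. The teacher can therefore keep this up for exponentially many queries.

### 3.1 The Learning Framework

A learner has to output a VPA for an unknown language $L$, which is the language of some validator. It may ask three kinds of queries.

- A *membership query* asks whether a word belongs to $L$.
- An *equivalence query* submits a VPA $\mathcal B$. The teacher returns a counter-example from the symmetric difference of $L$ and $L(\mathcal B)$, or "yes" if there is none.
- A *partial equivalence query* does the same, but considers only words up to a given height, as in [17], or only words up to a given length, as in [15].

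A teacher is *concise* if it always returns a counter-example of minimal length. It may choose freely among those. The learner may be randomized, and we do not restrict its computation.

Since all answers refer to $L$, the learner finds out nothing about the behavior of the validator on ill-formed words. This is why Angluin's algorithm does not apply.

**Definition 3.** *A learner is* polynomial *if there is a polynomial $p$ such that, at every moment of every run, it has asked at most $p(n,\ell)$ queries and has produced only VPAs with at most $p(n,\ell)$ states. Here $n$ is the number of states of a smallest validator for $L$, and $\ell$ is the length of the longest counter-example received so far on a query without height bound.*

Every polynomial-time learner in the usual sense [4] with membership and equivalence queries is polynomial. Counter-examples to height-bounded queries have to be left out of $\ell$. Otherwise, a learner that knows $L$ up to some small height could misclassify one long word of that height on purpose, have it handed back, and so raise its own allowance at will. The bound on queries and states in Theorem 1 does not depend on this convention.

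For a fixed tag set, trying all validators in order of size takes $2^{O(n\log n)}$ equivalence queries. The question is whether one can do fundamentally better.

### 3.2 The Target Languages

Let $\Lambda=\{0,1\}$ and $m=2^k$ with $k\ge1$. Positions in words of length $m$ are numbered by $[m]$, and we identify $[m]$ with $\{0,1\}^k$. Let $u_i\in\{0,1\}^m$ be the word whose only $1$ is at position $i$.

We assemble sequences of opening tags in three steps.

- A *round* is a word $xu_i$ with $x\in\{0,1\}^m$ and $i\in[m]$. We call $x$ its *table*, $u_i$ its *selector*, $i$ its *index* and $x_i$ its *value*.
- A *phase* is a concatenation of $m^2$ rounds that all have the same value. This is the value of the phase.
- A *spine* is a concatenation $w$ of $k$ phases. Their values form the *address* $\mathrm{ad}(w)\in[m]$.

Every spine has length $h=2km^3$. For $y\in\{0,1\}^m$ let $\hat y=y_0\bar y_0\cdots y_{m-1}\bar y_{m-1}$. For a spine $w$ put
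$$\mathrm{doc}(w,y)=w\,\hat y\,\overleftarrow{w}.$$
This document is a path labeled $w$ with $m$ leaves attached to its last node. Its height is $h+1$ and its length is $\ell_m=2h+2m$.

A *key* is a function $K\colon\{1,\dots,k\}\times\{1,\dots,m^2\}\to[m]$. It *hits* a spine if for every phase $j$ there is a $\tau$ such that round $\tau$ of phase $j$ has index $K(j,\tau)$.

**Definition 4.** *With $w$ ranging over spines and $y$ over $\{0,1\}^m$, let*
$$H=\{\mathrm{doc}(w,y)\mid y_{\mathrm{ad}(w)}=1\},\qquad
L_K=\{\mathrm{doc}(w,y)\in H\mid K\text{ hits }w\}.$$

On the way down, a table is read before its selector, and a small automaton cannot remember the table. The key tells it which single bit to remember, and one lucky round per phase reveals the address. On the way up the selector comes first, so the automaton can check that all rounds of a phase agree.

**Lemma 2.** *For every key $K$, the language $L_K$ has a validator with at most $28m^4$ states.*

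*Proof (of Lemma 2).* The validator has three parts and a rejecting sink.

The first part reads $h$ symbols and rejects if one of them is a closing tag. It divides them into phases, rounds, tables and selectors by position alone. During phase $j$ it stores $j$, the position in the phase, one recorded bit for each earlier phase, and two registers with values in $\{0,1,\bot\}$. Both registers are $\bot$ at the start of a phase.

In round $\tau$ it copies bit $K(j,\tau)$ of the table into the first register. If bit $K(j,\tau)$ of the selector is $1$, it copies the first register into the second. At the end of the phase it rejects if the second register is $\bot$, and otherwise records its content. This part has at most
$$9\cdot2m^3\cdot\sum_{j=1}^k2^{j-1}<18m^4$$
states. The recorded bits form a number $a\in[m]$.

The second part stores $a$ and counts the next $2m$ symbols. It checks that they alternate between opening and closing tags, beginning with an opening tag, and that opening tag number $a$ is $1$. This takes $2m^2$ states.

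The third part rejects every opening tag. On a well-formed input that is not rejected, it therefore reads exactly $\overleftarrow w$, where $w$ is the word read by the first part. It stores the position in the current phase, an index or $\bot$, and a value or $\bot$. In each round it first sees the reversed selector, checks that it has exactly one $1$, and stores the index $i$. It then reads $x_i$ from the reversed table. It stores this value if it is the first one seen in the phase, and otherwise rejects if it differs from the stored one. The states of this part at a phase boundary are final. There are at most $2m^3\cdot(m+1)\cdot3\le9m^4$ states.

An accepted well-formed word has the form $w\hat y\overleftarrow w$, and the third part ensures that $w$ is a spine. For a spine $w$, the first part avoids rejection exactly if $K$ hits $w$, and then $a=\mathrm{ad}(w)$. The second part tests $y_a=1$. So the language is $L_K$. The number of states is at most $27m^4+2m^2+1\le28m^4$. □

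The repetition of rounds makes each word of $H$ very likely to belong to $L_K$.

**Lemma 3.** *For every $z\in H$ and a uniformly random key $K$, we have $\Pr[z\notin L_K]\le2^{-m}$.*

*Proof (of Lemma 3).* Each round of the spine of $z$ has the index prescribed by $K$ with probability $1/m$, independently of the other rounds. The probability that some phase contains no such round is at most
$$k(1-1/m)^{m^2}\le k\,\mathrm e^{-m}\le2^{-m},$$
because $k\le m/2\le(\mathrm e/2)^m$. □

Against a fixed deterministic automaton, however, repetition is of no use. In every round the selector can point to a bit that the automaton has just forgotten. The stack does contain the address, but it cannot be inspected before the leaves have been read.

**Lemma 4.** *Let $\mathcal B$ be a VPA with fewer than $2^m$ states. Then $L(\mathcal B)$ and $H$ differ on a document of length $\ell_m$ and height $h+1$.*

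*Proof (of Lemma 4).* On opening tags, the next state of $\mathcal B$ does not depend on the stack. Let $q$ be any state. Two different tables $x,x'$ lead from $q$ to the same state. Choose $i$ with $x_i\ne x'_i$. Then $xu_i$ and $x'u_i$ are rounds with different values that lead from $q$ to the same state.

Start in the initial state and apply this observation $km^2$ times, each time to the common state just reached. For each phase $j$ and round number $\tau$ we obtain rounds $\rho^0_{j,\tau}$ and $\rho^1_{j,\tau}$ with values $0$ and $1$. Every way of choosing one round from each pair leads to the same state $p$.

For $a=(a_1,\dots,a_k)\in[m]$, let $w_a$ use the rounds $\rho^{a_j}_{j,\tau}$ throughout phase $j$. Then $w_a$ is a spine with address $a$, and it leads to $p$.

While reading a word $\hat y$, the automaton pops only symbols that it has just pushed. So the stack is restored, and the resulting state depends only on $p$ and $y$. Two different words $y,y'\in\{0,1\}^m$ result in the same state. Choose $a$ with $y_a\ne y'_a$.

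After $w_a\hat y$ and after $w_a\hat y'$ the automaton has the same state and the same stack. It thus accepts both or neither of $\mathrm{doc}(w_a,y)$ and $\mathrm{doc}(w_a,y')$. Exactly one of them belongs to $H$. □

### 3.3 Complexity of Learning

We can now state the main result. The learner may know $m$ and the whole construction, except for the key.

**Theorem 1.** *Let $m\ge2$ be a power of two. Each language $L_K$ uses two tags and has a validator with at most $28m^4$ states. There are concise teachers $T_K$ for these languages, answering membership, equivalence and partial equivalence queries, with the following property.*

*Run any randomized learner with $T_K$ for a uniformly random key $K$. Stop it if it is about to ask more than $N$ queries or to produce a VPA with at least $2^m$ states. Then, with probability at least $1-(N+1)2^{-m}$,*

1. *the learner does not output a VPA for $L_K$, and*
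2. *every counter-example that it receives on a query without height bound has length at most $\ell_m=4m^3\log_2m+2m$.*

*Proof (of Theorem 1).* The size bound is Lemma 2. Order words by length and then lexicographically. Let $T$ be the teacher for $H$ that always returns the least counter-example.

The teacher $T_K$ answers membership queries according to $L_K$. On any other query it returns the same word as $T$, provided that $T$ returns a word and this word is a shortest counter-example for $L_K$. Otherwise it returns the least counter-example for $L_K$, or "yes" if there is none. Thus $T_K$ is a concise teacher for $L_K$.

To each query we attach at most one *critical word*. For a membership query it is the queried word, if that word lies in $H$. For any other query it is the counter-example returned by $T$, if that word lies in $H$.

*Claim.* Consider a query whose conjecture, if any, has fewer than $2^m$ states. If the query has no critical word, or if its critical word lies in $L_K$, then $T_K$ and $T$ give the same answer.

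For membership queries this follows from $L_K\subseteq H$. For any other query let $\mathcal B$ be the conjecture and $U$ the set of words that the query considers. If $U\cap H=\emptyset$, then $H$ and $L_K$ agree on $U$, and so do the answers.

Otherwise the bound of the query, if any, admits all words of length $\ell_m$ and height $h+1$. By Lemma 4, the teacher $T$ returns a word $z$ with $|z|\le\ell_m$. If $z\notin H$, then $z\notin L_K$. If $z\in H$, then $z$ is critical and lies in $L_K$. In both cases $z$ is a counter-example for $L_K$. Words shorter than $z$ belong neither to $H$ nor to $L_K$, so a shorter counter-example for $L_K$ would also be one for $H$. Hence $z$ is a shortest counter-example for $L_K$, and $T_K$ returns it. This proves the claim.

Now fix the random choices of the learner, and treat its output as one last equivalence query. Let it run with $T$ under the stopping rule of the theorem. This run does not depend on $K$, and it has at most $N+1$ critical words. By Lemma 3, all of them lie in $L_K$ with probability at least $1-(N+1)2^{-m}$.

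In that event, the claim shows by induction that the run with $T_K$ is the same as the run with $T$. By Lemma 4, every equivalence query of this run is refuted by a word of length at most $\ell_m$. This includes the last one, which gives the first assertion. A query with a length bound below $\ell_m$ cannot return a longer word, and Lemma 4 applies to every other length bound. This gives the second assertion. Averaging over the random choices of the learner completes the proof. □

The second assertion ensures that the learner cannot justify its effort by the length of the counter-examples.

**Corollary 1.** *Consider a learner with VPAs as conjectures and output. Suppose that it identifies every language of a validator over two tags with probability at least $2/3$, for every concise teacher.*

1. *For all large $n$, there are a target with at most $n$ states and a concise teacher on which, with probability at least $1/6$, the learner asks $2^{\Omega(n^{1/4})}$ queries or produces a VPA with $2^{\Omega(n^{1/4})}$ states.*
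2. *The learner is not polynomial.*

*Proof (of Corollary 1).* Let $m$ be the largest power of two with $28m^4\le n$, and let $N=2^{m-1}-1$. By Theorem 1, the stopped learner succeeds with probability at most $1/2$ on a random key. It is therefore stopped with probability at least $1/6$, and the same holds for some fixed key.

Suppose next that the learner is polynomial with a monotone bound $p$. Put $N=\lceil p(28m^4,\ell_m)\rceil$ and choose $m$ so large that $N+1\le2^{m-1}$. In the event described in Theorem 1, the parameter $\ell$ of Definition 3 stays at most $\ell_m$. So the stopping rule is never triggered, and the learner fails. This event has probability at least $1/2$, a contradiction. □

Validators over two tags are VPAs with two stack symbols. Hence the corollary also rules out polynomial proper learning of deterministic VPAs, measured against the smallest VPA for the target.

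The proof of Theorem 1 uses the conjectures only through Lemma 4, which gives two further variants. First, nothing changes if conjectures are compared with the target on well-formed words only.

Second, we may also admit the deterministic one-counter automata of [15] as conjectures. Their counter grows by at most one per symbol. On words of length at most $\ell_m$, such an automaton with $t$ states is therefore simulated by a finite automaton with $t(\ell_m+1)$ states. Lemma 4 applies whenever this number is below $2^m$, and Corollary 1 remains true. In this common setting, validators with one tag are learnable in polynomial time by [15], and validators with two tags are not.

### 3.4 Complexity When the DTD Is Known

In the application that motivated [17], the target is a known DTD and the teacher is simulated. An algorithm could then ignore the query interface and analyze the DTD directly. We show that this does not help in general, unless P = NP.

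By Lemma 1, it suffices to construct systems that have either a solution in one fixed group or no solution in any finite group. We use the alternating group $A_5$, which has order $60$. It is *perfect*, meaning that all its abelian quotients are trivial.

**Lemma 5.** *From a graph one can compute in polynomial time a system with the following properties.*

1. *If the graph is 3-colorable, then the system has a solution in $A_5$.*
2. *If the system has a solution in any finite group, then the graph is 3-colorable.*

The variables stand for elements of $A_5$ that are switched on or off by conditions on the coloring. An arbitrary solution may be a mixture of many colorings. We isolate one of them by passing to a suitable quotient group.

*Proof (of Lemma 5).* Let $V\neq\emptyset$ be the vertex set. A *literal* is a pair $(v,c)\in V\times\{1,2,3\}$. Two literals *conflict* if they give different colors to one vertex, or the same color to adjacent vertices.

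For $a\in A_5$ and literals $\lambda,\mu$ we use variables $X_a$, $X_{a,\lambda}$ and $X_{a,\lambda,\mu}$. Let $e=X_1$, and let $f=X_{a_0}$ for some fixed $a_0\ne1$. For all $a,b\in A_5$, all $v\in V$ and all literals we require
$$X_aX_b=X_{ab},\tag{2}$$
$$X_a=X_{a,(v,1)}\,X_{a,(v,2)}\,X_{a,(v,3)},\tag{3}$$
$$X_{a,\lambda}=X_{a,\lambda,(v,1)}\,X_{a,\lambda,(v,2)}\,X_{a,\lambda,(v,3)},\tag{4}$$
$$X_{a,\lambda}=X_{a,\lambda,\lambda},\tag{5}$$
$$X_{a,\lambda,\mu}\,X_{b,\lambda',\mu'}=X_{b,\lambda',\mu'}\,X_{a,\lambda,\mu}\quad\text{if $\mu$ and $\mu'$ conflict.}\tag{6}$$
These are $O(|V|^4)$ equations. Each can be brought into the form of Definition 2 with at most one fresh variable $t$. We replace $x=y_1y_2y_3$ by $y_1y_2=t$ and $ty_3=x$, replace $x=y$ by $xe=y$, and replace $xy=yx$ by $xy=t$ and $yx=t$.

*Part 1.* Fix a proper coloring, and call $(v,c)$ true if $v$ has color $c$. Give a variable with first index $a$ the value $a$ if all literals in its index are true, and the value $1$ otherwise. Equations (2) and (5) are immediate. Equations (3) and (4) hold because exactly one literal of each vertex is true. In (6), one of the two variables has value $1$. Moreover, $e$ has value $1$ and $f$ has value $a_0\ne1$.

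*Part 2.* Take a solution in a finite group and identify the variables with their values. By (2), the set $W=\{X_a\mid a\in A_5\}$ is a homomorphic image of $A_5$. It is therefore perfect, and it is nontrivial since it contains $f$. Let $G$ be the group generated by all $X_{a,\lambda}$. By (3), we have $W\subseteq G$.

For each literal $\mu$, let $M_\mu$ be the group generated by the elements $X_{a,\lambda,\mu}$ for all $a$ and $\lambda$, and let $N_\mu=M_\mu\cap G$. If $\mu$ and $\mu'$ conflict, then $M_\mu$ and $M_{\mu'}$ commute elementwise by (6).

We claim that $N_\mu$ is normal in $G$. Let $\mu=(v,c)$. Equation (4) for this vertex $v$ writes each generator of $G$ as a product of three elements. One of them lies in $M_\mu$, and the other two centralize $M_\mu$. So $G$ normalizes $M_\mu$, and the claim follows. Furthermore, (3) and (5) give
$$W\subseteq N_{(v,1)}\,N_{(v,2)}\,N_{(v,3)}\qquad\text{for every }v\in V.\tag{7}$$

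Let $P$ be maximal among the normal subgroups of $G$ that do not contain $W$. It exists because $G$ is finite and $W$ is nontrivial. By (7), each vertex $v$ has a color $c(v)$ with $N_{(v,c(v))}\not\subseteq P$. The normal subgroup $PN_{(v,c(v))}$ is strictly larger than $P$, so it contains $W$.

Suppose that $u$ and $v$ are adjacent and $c(u)=c(v)$. Then $N_{(u,c(u))}$ and $N_{(v,c(v))}$ commute elementwise. The image of $W$ in $G/P$ lies in the images of both groups, so it is abelian. As $W$ is perfect, this image is trivial, and $W\subseteq P$. This contradicts the choice of $P$. Hence $c$ is a proper coloring. □

In the following theorem the tag set is part of the input.

**Theorem 2.** *Given a DTD over a tag set $\Lambda$, it is NP-hard to distinguish the case that it has a validator with at most $120|\Lambda|+2$ states from the case that it has no validator. Moreover, the following statements are equivalent.*

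1. *Some deterministic algorithm, given any DTD $D$ that has a validator, computes a validator for $D$ in time polynomial in $|D|$ and in the number of states of a smallest one.*
2. P = NP.

*Proof (of Theorem 2).* Apply Lemma 5 and then Lemma 1 to a graph. If the graph is 3-colorable, the resulting DTD $D$ has a validator with at most $2|\Lambda|\cdot60+2$ states. If $D$ has any validator, the system has a solution in a finite group, and the graph is 3-colorable. This proves the hardness claim.

Suppose that an algorithm as in the first statement exists, with a monotone polynomial time bound $p$. Run it on $D$ for $p(|D|,120|\Lambda|+2)$ steps, and check in polynomial time whether it has returned a validator for $D$. This happens exactly if the graph is 3-colorable. So P = NP.

Conversely, a proposed validator can be checked in polynomial time. If P = NP, we can therefore find a validator with at most $n$ states, or determine that there is none, in time polynomial in $|D|$ and $n$. Doing so for $n=1,2,\dots$ gives the required algorithm. □

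## 4 Conclusion

Polynomial learning does not extend from one counter to automata that keep the opening tags on their stack, as long as conjectures are deterministic visibly pushdown or one-counter automata. Two tags suffice for this, and no complexity assumption is needed. When the target is given as a DTD, the remaining obstacle is computational: small validators can always be found quickly if and only if P = NP.

For a fixed set of at least two tags, the cost of learning in queries and conjecture size lies between $2^{\Omega(n^{1/4})}$ and $2^{O(n\log n)}$. We do not know the correct exponent. We also do not know whether Theorem 1, with its short counter-examples, holds for targets defined by DTDs.

Theorem 1 says nothing about nondeterministic conjectures. The language $H$ has a small nondeterministic validator, which guesses the address and verifies it on the way up, so a different construction would be needed. Weighted tree automata, for which learning algorithms exist [20], are likewise outside its scope. They do not, however, provide the constant-memory validation that motivated the problem.
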